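\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\Df}{\mathsf{D}_f}
\newcommand{\He}{\mathsf{H}_\epsilon}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{Exact Calibration of the Bounded Gaussian Mechanism\\ for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bounded Gaussian mechanism answers a numerical query with a Gaussian conditioned on the set of valid answers. Chen and Hale gave a variance that suffices for $\epsilon$-differential privacy when this set is an interval or a box. We give a necessary and sufficient condition, both for pure privacy and for R\'enyi privacy of every order $\alpha>1$. The resulting variance for pure privacy is always smaller than theirs, by a factor of at least three in the limit $\epsilon\to0$. We then treat arbitrary convex domains. For every dimension, diameter and $f$-divergence, and hence for every $(\epsilon,\delta)$, we find the best guarantee that holds on all such domains. The same method gives the optimal bounded-diameter form of the privacy theorem of Gopi, Lee and Liu for strongly log-concave mechanisms.
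\end{abstract}

\section*{Introduction}

Many engineered systems publish statistics of data that individuals wish to keep private. Examples arise in smart metering~\cite{Asghar}, filtering~\cite{LeNy} and network analysis~\cite{ChenEdge}. Differential privacy~\cite{DMNS,DR} protects such data by randomizing the published values. This randomness costs accuracy, so it is important to know how little of it a given guarantee requires.

The Laplace, Gaussian and exponential mechanisms~\cite{DMNS,DR,MT} are the usual ways to supply the randomness. For the Gaussian mechanism, the least admissible variance was found by Balle and Wang~\cite{BW}. Gaussian noise, however, can move an answer outside the set of values that make sense for the query. The bounded Gaussian mechanism avoids this by conditioning the output to lie in that set.

Chen and Hale~\cite{CH} proved that on a box of diameter $R$, with $\ell_2$-sensitivity $\Delta$, this mechanism is $\epsilon$-differentially private when
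\[
\sigma^2\ \ge\ \frac{(R+\Delta/2)\Delta}{\epsilon-\ln\Delta C(\sigma)}>0 .
\]
Here $\Delta C(\sigma)\ge1$ is the largest ratio of normalizing constants on adjacent inputs. Their proof maximizes this ratio and the ratio of Gaussian kernels separately. In the true worst case the two ratios act in opposite directions, so the condition is not tight. It also applies only to boxes and to pure privacy.

In this paper we replace it with exact conditions.
\begin{itemize}
\item On intervals and boxes, we characterize pure privacy and R\'enyi privacy of every order $\alpha>1$ under $\ell_2$-sensitivity (Theorems~\ref{thm:uni} and~\ref{thm:box}). The main step shows that the worst divergence in one coordinate is a concave function of the \emph{squared} shift.
\item On convex bodies of given dimension and diameter, we compute the worst case of every $f$-divergence (Theorem~\ref{thm:convex}). It is a maximum over one real parameter, which describes a thin cylinder or truncated cone and two points on its axis. This gives the optimal $(\epsilon,\delta)$ guarantee for the class, including $\delta=0$.
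\item For all strongly log-concave mechanisms on domains of given diameter, in any norm, we show that the worst privacy curve is that of univariate truncated Gaussians (Theorem~\ref{thm:general}).
\end{itemize}

The closest earlier work besides~\cite{CH} is as follows. Liu~\cite{Liu} gave an earlier sufficient variance for truncated Gaussians. Holohan et al.~\cite{Holohan} calibrated a bounded Laplace mechanism by bisection, as we do here. The bounded-range analysis of the exponential mechanism~\cite{DDR} implies that $\sigma^2\ge R\Delta/\epsilon$ suffices on any domain of diameter $R$. This already improves on~\cite{CH} and is the best earlier bound for pure privacy that we know. Ours is strictly smaller in every dimension, and on boxes it is half as large in the limit $\epsilon\to0$.

Fu et al.~\cite{Fu} and Hu et al.~\cite{Hu} computed the R\'enyi divergence of a given pair of univariate truncated Gaussians and bounded it by the Gaussian value $\alpha\Delta^2/(2\sigma^2)$. In several dimensions Hu et al.\ use $\ell_\infty$-sensitivity, noting that their accounting is not tight for $\ell_2$. We find the exact worst case for $\ell_2$. Gopi, Lee and Liu~\cite{GLL} bounded the privacy curve of a strongly log-concave mechanism by that of the Gaussian mechanism. Gopi et al.~\cite{GLLST} extended this to all norms and introduced localization~\cite{KLS,FG} to privacy. For each finite diameter our curve lies strictly below theirs. Our extremal families parallel those known in isoperimetry, namely the truncated cones of Montenegro~\cite{Mon} and the model spaces of Milman~\cite{Mil}.

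\textbf{Notation} Vectors are bold, $x_+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. A convex body is a compact convex set with nonempty interior. For a box $[\mathbf a,\mathbf b]=\prod_i[a_i,b_i]$ we put $\bw=\mathbf b-\mathbf a$. As in~\cite{CH}, we call $\sigma^2$ the variance of the mechanism, although it is the variance before conditioning.

\section{Preliminaries and Problem Statement}

We first fix the privacy notions and recall the result to be improved.

\subsection{Differential Privacy Background}

Databases are elements of $S^n$ with $|S|\ge2$. Two databases are adjacent if they differ in at most a fixed positive number of rows. A query $Q:S^n\to D\subset\R^m$ has sensitivity at most $\Delta$ if $\|Q(d)-Q(d')\|_2\le\Delta$ for all adjacent $d,d'$.

Let $P,P'$ be mutually absolutely continuous laws with densities $p,p'$. For $1<\alpha<\infty$, and for convex $f:(0,\infty)\to\R$ with $f(1)=0$, put
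\[
\Ren_\alpha(P\|P')=\frac{\ln\int (p/p')^\alpha p'}{\alpha-1},\qquad
\Ren_\infty(P\|P')=\operatorname*{ess\,sup}\ln\frac p{p'},\qquad
\Df(P\|P')=\int f\Big(\frac p{p'}\Big)p' .
\]
For $\epsilon\ge0$, the choice $f(x)=(x-e^\epsilon)_+$ gives $\He(P\|P')=\sup_B\,[P(B)-e^\epsilon P'(B)]$.

\begin{defi}[Differential privacy~\cite{DR,Mironov}]
A mechanism is $(\epsilon,\delta)$-differentially private if its output laws on adjacent databases always satisfy $\He\le\delta$. It is $(\alpha,\epsilon)$-R\'enyi private if they always satisfy $\Ren_\alpha\le\epsilon$. The cases $\delta=0$ and $\alpha=\infty$ both define $\epsilon$-differential privacy.
\end{defi}

\begin{defi}[Bounded Gaussian mechanism]
Let $D\subset\R^m$ be a convex body and let $\sigma>0$. When $Q(d)=\bs$, the mechanism $M_B$ samples from the law $P_\bs$ on $D$ with density
\[
p_\bs(\bx)\ \propto\ \exp\big(-\|\bx-\bs\|_2^2/(2\sigma^2)\big).
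\]
\end{defi}

We say that $M_B$ has a privacy guarantee \emph{on $D$} if it has it for every query into $D$ of sensitivity at most $\Delta$. Any $\bs,\bs'\in D$ with $\|\bs-\bs'\|_2\le\Delta$ are the two values of such a query, one that reads only the first row. A guarantee on $D$ is therefore the same as a divergence bound for all these pairs $(P_\bs,P_{\bs'})$.

For an interval $[a,b]$, let
\[
C(s,\sigma)=\Big[\Phi\Big(\frac{b-s}{\sigma}\Big)-\Phi\Big(\frac{a-s}{\sigma}\Big)\Big]^{-1}.
\]
For a box, let $C_i$ be this function for the $i$th side, and set
\[
\mathcal C=\{\bc:\ 0\le c_i\le w_i,\ \|\bc\|_2\le\Delta\},\qquad
\Delta C(\sigma)=\max_{\bc\in\mathcal C}\prod_{i=1}^m\frac{C_i(a_i,\sigma)}{C_i(a_i+c_i,\sigma)} .
\]

\begin{thm}[Chen and Hale {\cite[Theorems 2.4 and 3.4]{CH}}]\label{thm:CH}
On a box of diameter $R=\|\bw\|_2$, the mechanism $M_B$ is $\epsilon$-differentially private if
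\begin{equation}\label{eq:CH}
\frac{(R+\Delta/2)\Delta}{\sigma^2}+\ln\Delta C(\sigma)\le\epsilon .
\end{equation}
\end{thm}

\subsection{Problem Statement}

\begin{prob}[Intervals and boxes]\label{prob:box}
Given an interval or a box $D$, a sensitivity $\Delta$, an order $\alpha\in(1,\infty]$ and $\epsilon>0$, find all $\sigma$ for which $M_B$ is $(\alpha,\epsilon)$-R\'enyi private on $D$.
\end{prob}

\begin{prob}[Convex domains]\label{prob:convex}
Given $m,R,\Delta$ and $\sigma$, find all $(\epsilon,\delta)$ for which $M_B$ is $(\epsilon,\delta)$-differentially private on every convex body in $\R^m$ of diameter at most $R$.
\end{prob}

Sections~\ref{sec:uni} and~\ref{sec:box} answer Problem~\ref{prob:box}, and Section~\ref{sec:convex} answers Problem~\ref{prob:convex}.

\section{Univariate Bounded Gaussian Mechanism}\label{sec:uni}

After a translation, $D=[a,b]=[-w/2,w/2]$. The law $P_u$ on $D$ makes sense for every $u\in\R$, and it has density
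\begin{equation}\label{eq:A}
p_u(x)=e^{(ux-x^2/2)/\sigma^2-A(u)},\qquad
A(u)=\frac{u^2}{2\sigma^2}-\ln C(u,\sigma)+\ln(\sigma\sqrt{2\pi}).
\end{equation}
Write $V=A''$. The mean of $P_u$ is $\sigma^2A'(u)$ and its variance is $\sigma^4V(u)$.

\subsection{Preliminary Results}

The monotonicity in the first lemma is an inequality of Griffiths--Hurst--Sherman type~\cite{EMN}. We include a direct proof.

\begin{lem}\label{lem:V}
The function $V$ is positive and even, and it is strictly decreasing on $[0,\infty)$. Moreover, $V(0)<\min\{1/\sigma^2,\ w^2/(12\sigma^4)\}$.
\end{lem}
\begin{proof}See Appendix~\ref{app:V}.\end{proof}

For $0\le c\le w$, define the worst divergence at shift $c$ by
\[
\Psi_\alpha(c)=\max\{\Ren_\alpha(P_s\|P_{s'}):\ s,s'\in D,\ |s-s'|=c\}.
\]

\begin{lem}\label{lem:pair}
Let $0<c\le w$. Then
\begin{equation}\label{eq:psiinf}
\Psi_\infty(c)=\frac{wc}{2\sigma^2}+A\Big(\frac w2\Big)-A\Big(\frac w2-c\Big)
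=\frac{(w-c/2)c}{\sigma^2}-\ln\frac{C(a,\sigma)}{C(a+c,\sigma)} .
\end{equation}
For $1<\alpha<\infty$, put
\[
G(r,c)=A(r)+\frac{A(r-\alpha c)-\alpha A(r-c)}{\alpha-1}.
\]
Then $\partial_rG(\cdot,c)$ has exactly one zero $r_0(c)$. It lies in $(c/2,\alpha c)$, and
\begin{equation}\label{eq:psialpha}
\Psi_\alpha(c)=G\big(\min\{r_0(c),w/2\},\,c\big).
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

The next lemma is what makes $\ell_2$-sensitivity tractable in Section~\ref{sec:box}.

\begin{lem}\label{lem:concave}
For each $\alpha\in(1,\infty]$, the function $\Psi_\alpha'(c)/c$ is positive, continuous and strictly decreasing on $(0,w]$. As $c\to0$ it tends to $\alpha V(0)$, read as $+\infty$ when $\alpha=\infty$. In particular, $\Psi_\alpha$ is an increasing, strictly concave function of $c^2$.
\end{lem}
\begin{proof}See Appendix~\ref{app:concave}.\end{proof}

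\subsection{Main Result on Intervals}

\begin{thm}\label{thm:uni}
Let $0<\Delta\le b-a$, $\epsilon>0$ and $\alpha\in(1,\infty]$. Then $M_B$ is $(\alpha,\epsilon)$-R\'enyi private on $[a,b]$ if and only if $\Psi_\alpha(\Delta)\le\epsilon$. In particular, it is $\epsilon$-differentially private if and only if
\begin{equation}\label{eq:uni}
\sigma^2\ \ge\ \frac{\big[(b-a)-\frac\Delta2\big]\Delta}{\epsilon+\ln\dfrac{C(a,\sigma)}{C(a+\Delta,\sigma)}} .
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:concave}, the worst shift is $c=\Delta$. Rearranging~\eqref{eq:psiinf} gives~\eqref{eq:uni}. The logarithm there is nonnegative because $C(s,\sigma)$ increases with the distance from $s$ to the midpoint of $[a,b]$.
\end{proof}

For $\Delta\le(b-a)/2$, condition~\eqref{eq:uni} is the condition of Chen and Hale with the signs of both correction terms reversed.

\subsection{Calculating \texorpdfstring{$\sigma$}{sigma}}

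\begin{lem}\label{lem:sigma}
For fixed $c\in[0,w]$, the quantity $\sigma^2\Psi_\infty(c)$ is nonincreasing in $\sigma$, and
\[
\frac{wc}2\ \le\ \sigma^2\Psi_\infty(c)\ \le\ \min\Big\{\Big(w-\frac c2\Big)c,\ \ \frac{wc}2+\frac{w^4}{96\sigma^2}\Big\}.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:sigma}.\end{proof}

Hence the solutions $\sigma$ of~\eqref{eq:uni} form a half-line. Its endpoint is found by Algorithm~\ref{alg} below with $m=1$.

\section{Multivariate Bounded Gaussian Mechanism}\label{sec:box}

Now let $D=[\mathbf a,\mathbf b]\subset\R^m$, $R=\|\bw\|_2$ and $0<\Delta\le R$. A subscript $i$ refers to the $i$th side.

\subsection{Preliminary Results}

Fix $\alpha\in(1,\infty]$. For $\lambda>0$, define
\[
c_i(\lambda)=\sup\{c\in(0,w_i]:\ \Psi_{\alpha,i}'(c)\ge\lambda c\},\qquad \sup\emptyset=0 .
\]

\begin{lem}\label{lem:dual}
Some $\lambda^*>0$ satisfies $\|\bc(\lambda^*)\|_2=\Delta$. For every $\lambda>0$ and $\bc\in\mathcal C$,
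\begin{equation}\label{eq:dual}
\sum_i\Psi_{\alpha,i}(c_i)\ \le\ \sum_i\Psi_{\alpha,i}(c_i(\lambda))+\frac\lambda2\big(\Delta^2-\|\bc(\lambda)\|_2^2\big).
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:concave}, $c_i(\lambda)$ is continuous and nonincreasing. It equals $w_i$ for small $\lambda$ and tends to $0$ as $\lambda\to\infty$. This gives $\lambda^*$. The same lemma shows that $c_i(\lambda)$ maximizes $\Psi_{\alpha,i}(c)-\lambda c^2/2$ on $[0,w_i]$. Summing over $i$ and using $\|\bc\|_2\le\Delta$ gives~\eqref{eq:dual}.
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm:box}
Let $\epsilon>0$ and $\alpha\in(1,\infty]$. Then $M_B$ is $(\alpha,\epsilon)$-R\'enyi private on $[\mathbf a,\mathbf b]$ if and only if
\[
\mathcal E_\alpha(\sigma):=\sum_{i=1}^m\Psi_{\alpha,i}(c_i^*)\ \le\ \epsilon,\qquad\text{where }\bc^*=\bc(\lambda^*).
\]
In particular, with $\bc^*$ computed for $\alpha=\infty$, it is $\epsilon$-differentially private if and only if
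\[
\frac{\langle\bw,\bc^*\rangle-\Delta^2/2}{\sigma^2}-\sum_{i=1}^m\ln\frac{C_i(a_i,\sigma)}{C_i(a_i+c_i^*,\sigma)}\ \le\ \epsilon .
\]
If all sides have the same length, then $\mathcal E_\alpha(\sigma)=m\,\Psi_\alpha(\Delta/\sqrt m)$.
\end{thm}
\begin{proof}
Each $P_\bs$ is a product measure, and $\Ren_\alpha$ is additive over products, also for $\alpha=\infty$. Once the shifts $c_i=|s_i-s_i'|$ are fixed, the pairs $(s_i,s_i')$ can be chosen independently. The largest divergence is therefore $\max_{\bc\in\mathcal C}\sum_i\Psi_{\alpha,i}(c_i)$. By~\eqref{eq:dual} with $\lambda=\lambda^*$, it is attained at $\bc^*$. The second claim follows from~\eqref{eq:psiinf}. For equal sides, the functions $c_i(\lambda)$ coincide.
\end{proof}

By Lemma~\ref{lem:sigma} and the description of $\mathcal E_\infty$ as a maximum over $\mathcal C$, the function $\mathcal E_\infty$ is continuous and decreases strictly from $\infty$ to $0$. Let $\sigma_*$ solve $\mathcal E_\infty(\sigma_*)=\epsilon$. Lowering $\sigma$ multiplies $p_\bs(\bx)$ by a decreasing function of $\|\bx-\bs\|_2$. Thus, among all scales that give $\epsilon$-differential privacy, $\sigma_*$ makes the error stochastically smallest at every input.

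\begin{cor}\label{cor:compare}
Let $W=\sum_iw_i^4/96$, and let $\sigma_{CH}$ be the least $\sigma$ satisfying~\eqref{eq:CH}. Then
\begin{equation}\label{eq:bracket}
\frac{R\Delta}{2\epsilon}\ \le\ \sigma_*^2\ \le\ \min\left\{\frac{(R-\Delta/2)\Delta}{\epsilon},\ \frac{R\Delta+\sqrt{R^2\Delta^2+16W\epsilon}}{4\epsilon}\right\}.
\end{equation}
For every $\epsilon>0$ we have $\sigma_*^2<R\Delta/\epsilon<\sigma_{CH}^2$, and $\liminf_{\epsilon\to0}\sigma_{CH}^2/\sigma_*^2\ge3$. For finite $\alpha$,
\begin{equation}\label{eq:zcdp}
\mathcal E_\alpha(\sigma)<\frac{\alpha\Delta^2}2\max_iV_i(0)<\frac{\alpha\Delta^2}{2\sigma^2}\min\Big\{1,\frac{\max_iw_i^2}{12\sigma^2}\Big\}.
\end{equation}
For cubes of fixed side, the first bound in~\eqref{eq:zcdp} is the limit of $\mathcal E_\alpha(\sigma)$ as $m\to\infty$.
\end{cor}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

\subsection{Calculating \texorpdfstring{$\sigma_*$}{sigma*}}

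Algorithm~\ref{alg} bisects the interval given by~\eqref{eq:bracket}. Each inner step solves a monotone scalar equation involving only $\Phi$ and elementary functions. If $\lambda^*$ is known only approximately, the right side of~\eqref{eq:dual} is still an upper bound on $\mathcal E_\infty(\sigma)$ and can be used in the test.

\begin{algorithm}[ht]
\KwIn{Side lengths $\bw$, sensitivity $\Delta$, privacy level $\epsilon$, tolerance $\eta>0$}
\KwOut{A variance in $[\sigma_*^2,\sigma_*^2+\eta]$}
$\text{low}\leftarrow R\Delta/(2\epsilon)$ and $\text{high}\leftarrow(R-\Delta/2)\Delta/\epsilon$\;
\While{$\mathrm{high}-\mathrm{low}>\eta$}{
 $\sigma^2\leftarrow(\text{low}+\text{high})/2$\;
 Solve $\|\bc(\lambda^*)\|_2=\Delta$ for $\lambda^*$, with $\alpha=\infty$\;
 \eIf{$\sum_i\Psi_{\infty,i}(c_i(\lambda^*))\le\epsilon$}{$\text{high}\leftarrow\sigma^2$\;}{$\text{low}\leftarrow\sigma^2$\;}
}
\Return high
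\caption{Calibration on a Box}\label{alg}
\end{algorithm}

\section{Bounded Gaussian Mechanism on Convex Domains}\label{sec:convex}

On a general convex body the coordinates are dependent and the normalizing constant has no closed form. We reduce the problem to an explicit family of pairs on $I=[-R/2,R/2]$.

\begin{defi}[Model pairs]
Fix $m\ge1$, $\sigma>0$ and $0<\Delta\le R$. For $\theta\in[-2,2]$, let $\bar\theta$ be the point of $[-1,1]$ nearest to $\theta$, and put
\[
u_\theta=\bar\theta\,\frac{R-\Delta}2,\qquad \ell_\theta(t)=1+\frac{2(\theta-\bar\theta)t}R .
\]
Let $T_\theta^\pm$ be the laws on $I$ with densities proportional to
\[
\ell_\theta(t)^{m-1}\exp\Big(-\frac{(t-u_\theta\mp\Delta/2)^2}{2\sigma^2}\Big).
\]
\end{defi}

For $|\theta|\le1$, two centers at distance $\Delta$ slide along the axis of a thin cylinder. For $|\theta|>1$ they stay at one end, while the other end narrows until the cylinder becomes a cone.

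\subsection{Preliminary Results}

We use the following form of the localization lemma.

\begin{thm}[Kannan, Lov\'asz and Simonovits {\cite[Corollary 2.4]{KLS}}; see also~\cite{FG}]\label{thm:KLS}
Let $F,H$ be continuous on a convex body $D\subset\R^m$, with $\int_DF>0$ and $\int_DH=0$. Then there are $\bx_0,\bx_1\in D$ and an affine $\ell:[0,1]\to[0,\infty)$ such that, with $\bx_t=(1-t)\bx_0+t\bx_1$,
\[
\int_0^1F(\bx_t)\ell(t)^{m-1}dt>0,\qquad \int_0^1H(\bx_t)\ell(t)^{m-1}dt=0 .
\]
\end{thm}

\begin{lem}\label{lem:needle}
Let $P,P'$ have positive continuous densities $p,p'$ on a convex body $D\subset\R^m$, and suppose that $\Df(P\|P')>K\ge0$. Then there are a nondegenerate segment $J\subset D$ and an affine $\ell\ge0$ on $J$ such that the laws on $J$ proportional to $p\ell^{m-1}$ and $p'\ell^{m-1}$ have $f$-divergence greater than $K$.
\end{lem}
\begin{proof}
For $m=1$ take $J=D$. Otherwise apply Theorem~\ref{thm:KLS} to $F=p'f(p/p')-Kp'$ and $H=p-p'$. The segment is not a point, because $H(\bx)=0$ implies $F(\bx)\le0$. The equality says that the two laws on $J$ have the same normalizing constant, so their likelihood ratio is still $p/p'$. The strict inequality is then the claim.
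\end{proof}

For a weight $h\ge0$ on $\R$, let $P_{h,v}$ be the law with density proportional to $h(t)e^{-(t-v)^2/(2\sigma^2)}$. Given a midpoint $u$, write $P_h^\pm=P_{h,u\pm\Delta/2}$. Then
\begin{equation}\label{eq:N}
\frac{dP_h^-}{dP_h^+}(t)=\frac{e^{-\Delta t/\sigma^2}}{N(h)},\qquad N(h)=\int e^{-\Delta t/\sigma^2}\,dP_h^+(t).
\end{equation}
The next lemma applies the cut criterion of Karlin and Novikoff~\cite{KN} to this ratio.

\begin{lem}\label{lem:cut}
Let $h,k$ be weights with $N(h)=N(k)$, where $h$ has bounded support. Suppose that $\{h>\kappa k\}$ is an interval, possibly empty, for every $\kappa>0$. Then, for every $f$,
\[
\Df(P_h^-\|P_h^+)\le\Df(P_k^-\|P_k^+).
\]
The inequality is strict if $k>0$ on all of $\R$ and $f(x)=(x-e^\epsilon)_+$.
\end{lem}
\begin{proof}See Appendix~\ref{app:cut}.\end{proof}

To obtain a sharp bound, the comparison pair must have its centers inside its support, because query answers lie in $D$. The model pairs have this property, and they suffice.

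\begin{lem}\label{lem:model}
Let $t_1<t_2$ be points of $I$, and let $h=\ell^{m-1}\mathbf 1_{[t_1,t_2]}$, where $\ell$ is affine and positive on $(t_1,t_2)$. Let $v,v'\in I$ satisfy $0\le v'-v\le\Delta$. Then there is $\theta\in[-2,2]$ such that $\Df(P_{h,v}\|P_{h,v'})\le\Df(T_\theta^-\|T_\theta^+)$ for every $f$.
\end{lem}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm:convex}
Let $m\ge1$, $\sigma>0$ and $0<\Delta\le R$. For every convex $f$ with $f(1)=0$,
\begin{equation}\label{eq:convex}
\sup_{D,\bs,\bs'}\Df(P_\bs\|P_{\bs'})=\max_{|\theta|\le2}\Df(T_\theta^-\|T_\theta^+).
\end{equation}
The supremum is over convex bodies $D\subset\R^m$ of diameter at most $R$ and points $\bs,\bs'\in D$ with $\|\bs-\bs'\|_2\le\Delta$. Consequently:
\begin{enumerate}
\item[(i)] $M_B$ is $(\epsilon,\delta)$-differentially private on every such $D$ if and only if $\delta\ge\max_\theta\He(T_\theta^-\|T_\theta^+)$.
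\item[(ii)] $M_B$ is $\epsilon$-differentially private on every such $D$ if and only if
\[
\epsilon\ \ge\ \epsilon_m:=\ln\frac{\int_0^Ry^{m-1}e^{-(R-y)^2/(2\sigma^2)}\,dy}{\int_0^Ry^{m-1}e^{-(R-y)^2/(2\sigma^2)}\,e^{-\Delta y/\sigma^2}\,dy}.
\]
We have $\epsilon_m<R\Delta/\sigma^2$, and $\sigma^2\epsilon_m\to\frac m{m+1}R\Delta$ as $\sigma\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

\begin{rem}
Taking $f(x)=x^\alpha-1$ gives the optimal R\'enyi guarantee for the class. For $m=1$ the model pairs are outputs of $M_B$ on $I$, so (i) is the exact $(\epsilon,\delta)$ curve on an interval. After rescaling to unit variance, the left side of~\eqref{eq:convex} is a supremum over diameters at most $R/\sigma$ and shifts at most $\Delta/\sigma$. It is therefore nonincreasing in $\sigma$. By the case $m=1$, so are $\Psi_\alpha$ and $\mathcal E_\alpha$. All of these guarantees can thus be calibrated by bisection.
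\end{rem}

If the centers may leave the interval, truncated Gaussians are extremal in a much larger class. A function $U$ is $\sigma^{-2}$-strongly convex in a norm if $U(\bx+t\mathbf e)-t^2/(2\sigma^2)$ is convex in $t$ for every $\bx$ and every unit vector $\mathbf e$.

\begin{thm}\label{thm:general}
Fix any norm on $\R^m$, and let $R,\Delta,\sigma>0$. Let $D$ be a convex body of diameter at most $R$. Let $U,\tilde U$ be continuous and $\sigma^{-2}$-strongly convex on $D$, and let $U-\tilde U$ be $(\Delta/\sigma^2)$-Lipschitz. Then the laws $P\propto e^{-U}$ and $\tilde P\propto e^{-\tilde U}$ on $D$ satisfy, for every $\epsilon\ge0$,
\[
\He(\tilde P\|P)\ \le\ \delta_R(\epsilon):=\sup_{u\in\R}\He(P_u\|P_{u+\Delta}),
\]
where $P_u$ is $\mathcal N(u,\sigma^2)$ conditioned on $I$. No smaller function of $(\epsilon,R,\Delta,\sigma)$ has this property. Moreover, $\delta_R(\epsilon)=0$ for $\epsilon\ge R\Delta/\sigma^2$, and for every $\epsilon\ge0$,
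\begin{equation}\label{eq:strict}
\delta_R(\epsilon)<\He\big(\mathcal N(0,\sigma^2)\,\|\,\mathcal N(\Delta,\sigma^2)\big).
\end{equation}
\end{thm}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

The right side of~\eqref{eq:strict} is the bound of~\cite[Theorem 2.1]{GLL} and~\cite[Theorem 2]{GLLST}, which does not use the diameter.

\section{Numerical Results}

We revisit the example in~\cite{CH}, which releases the algebraic connectivity of a ten-node graph together with the degree of one node. There $D=[0,10]\times[1,9]$ and $\Delta=2\sqrt5$, so $R\Delta=\sqrt{3280}$ and $W=14096/96$.

Table~\ref{tab} lists the variances reported in~\cite{CH} for their calibration and for that of Liu~\cite{Liu}. It also lists the bounded-range value $R\Delta/\epsilon$. Our entries are the closed-form bounds~\eqref{eq:bracket}, rounded outward. The upper end is a valid calibration, and no valid calibration lies below the lower end. In every row the variance of~\cite{CH} is more than halved.

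\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\epsilon$ & Liu & Chen--Hale & Bounded range & $\sigma_*^2$ lies in & Reduction\\
\hline\hline
0.1 & 1320.0 & 857.5 & 572.7 & $[286.3,\ 291.4]$ & $\ge66\%$\\
0.5 & 264.0 & 170.3 & 114.5 & $[57.2,\ 62.1]$ & $\ge63\%$\\
1.0 & 132.0 & 84.3 & 57.3 & $[28.6,\ 33.1]$ & $\ge60\%$\\
1.5 & 88.0 & 55.8 & 38.2 & $[19.0,\ 23.3]$ & $\ge58\%$\\
2.0 & 66.0 & 41.5 & 28.6 & $[14.3,\ 18.4]$ & $\ge55\%$\\
2.5 & 52.8 & 32.9 & 22.9 & $[11.4,\ 15.3]$ & $\ge53\%$\\
3.0 & 44.0 & 27.2 & 19.1 & $[9.5,\ 13.3]$ & $\ge51\%$\\
\hline
\end{tabular}
\caption{Variances for $\epsilon$-differential privacy on $[0,10]\times[1,9]$. The last column is the reduction of $\sigma_*^2$ relative to Chen and Hale.}\label{tab}
\end{table}

\section{Conclusion}

We found the exact pure and R\'enyi privacy of the bounded Gaussian mechanism on every box, and its exact worst-case $f$-divergence over convex bodies of given dimension and diameter. We also showed that truncated Gaussians give the worst privacy curve among strongly log-concave mechanisms of bounded diameter. The results on convex bodies are optimal for the class, and a particular body may allow less noise. In particular, we have not determined the exact curve for $\delta>0$ on a fixed box of dimension at least two. This and amplification by subsampling are left for future work.

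\appendix

\section{Proof of Lemma~\ref{lem:V}}\label{app:V}

The function $A$ is even by symmetry, and $V>0$ because $\sigma^4V$ is a variance. Fix $u>0$, let $X\sim P_u$, and let $\mu=\E X$. Then $V'(u)=\sigma^{-6}\E(X-\mu)^3$.

We have $\mu>0$, since $A'$ is strictly increasing and $A'(0)=0$. Integrating $p_u'(x)=-(x-u)p_u(x)/\sigma^2$ gives
\[
\mu-u=\sigma^2\,[\,p_u(-w/2)-p_u(w/2)\,]<0 .
\]
Extend $p_u$ by zero, and put $y_0=w/2-\mu$ and $d(y)=p_u(\mu+y)-p_u(\mu-y)$. For $0<y<y_0$, both points $\mu\pm y$ lie in $D$ and $\mu+y$ is closer to $u$, so $d(y)>0$. For $y>y_0$ we have $d(y)\le0$. Since $\int_0^\infty y\,d(y)\,dy=\E(X-\mu)=0$,
\[
\E(X-\mu)^3=\int_0^\infty y\,(y^2-y_0^2)\,d(y)\,dy<0 .
\]

Integration by parts shows that $P_0$ has variance $\sigma^2(1-w\,p_0(w/2))<\sigma^2$. Its density is strictly decreasing in $|x|$, so its variance is also less than the variance $w^2/12$ of the uniform law. \qed

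\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

By reflection it suffices to consider $(P_{r-c},P_r)$ with $c-w/2\le r\le w/2$. By~\eqref{eq:A},
\[
\ln\frac{p_{r-c}(x)}{p_r(x)}=-\frac{cx}{\sigma^2}+A(r)-A(r-c).
\]
This decreases in $x$, and it increases in $r$ because $A$ is convex. Taking $x=-w/2$ and $r=w/2$ gives the first formula in~\eqref{eq:psiinf}. The second follows from~\eqref{eq:A} and the evenness of $C(\cdot,\sigma)$.

Now let $\alpha<\infty$. Integrating $p_{r-c}^\alpha p_r^{1-\alpha}$ gives $\Ren_\alpha(P_{r-c}\|P_r)=G(r,c)$, as in~\cite{Fu,Hu}. Put
\[
\beta=\alpha-1,\qquad l=r-\alpha c,\qquad s=r-c,\qquad x=V(s)-V(l),\qquad y=V(s)-V(r).
\]
Let $V_-$ and $V_+$ be the averages of $V$ over $[l,s]$ and $[s,r]$. These intervals have lengths $\beta c$ and $c$. Differentiation gives
\begin{equation}\label{eq:derivs}
\partial_rG=c\,(V_+-V_-),\qquad \partial_cG=\alpha cV_-,\qquad
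\partial_r^2G=-\frac x\beta-y,\qquad \partial_r\partial_cG=\frac{\alpha x}\beta .
\end{equation}
We claim that
\begin{equation}\label{eq:signs}
V_+\ge V_-\ \Longrightarrow\ V(l)<V_-<V(s),\qquad\quad
V_-\ge V_+\ \Longrightarrow\ V(r)<V_+<V(s).
\end{equation}
Suppose that $V_+\ge V_-$. If $s\le0$, then $V$ is strictly increasing on $[l,s]$ and the conclusion is immediate. If $s>0$, then $V(s)>V_+\ge V_-$. By Lemma~\ref{lem:V}, the minimum of $V$ on $[l,s]$ is attained at an endpoint and is strictly below $V_-$. That endpoint must be $l$. This proves the first implication, and the second is its mirror image.

At any zero of $\partial_rG$ both implications apply. So $x,y>0$ and $\partial_r^2G<0$ there, and hence there is at most one zero. At $r=c/2$ we have $[s,r]=[-c/2,c/2]$, so $V_+>V_-$. At $r=\alpha c$ we have $l=0$, so $V_+<V_-$. Thus a zero $r_0(c)\in(c/2,\alpha c)$ exists, and $G(\cdot,c)$ increases before it and decreases after it. Since $c-w/2\le c/2<r_0(c)$, the maximum over $[c-w/2,w/2]$ is given by~\eqref{eq:psialpha}. \qed

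\section{Proof of Lemma~\ref{lem:concave}}\label{app:concave}

For $\alpha=\infty$ we have $\Psi_\infty'(c)=w/(2\sigma^2)+A'(w/2-c)$. This is decreasing in $c$, and it is positive because $|A'|<w/(2\sigma^2)$. The claims follow.

Let $\alpha<\infty$, and keep the notation of Appendix~\ref{app:pair}. By~\eqref{eq:derivs} and the implicit function theorem, $r_0$ is smooth and
\[
r_0'(c)=\frac{\alpha x}{x+\beta y}>0 .
\]
So the curve $r(c)=\min\{r_0(c),w/2\}$ consists of at most two smooth pieces. On the first $\partial_rG=0$, and on the second $r'=0$. On both pieces, therefore,
\[
\Psi_\alpha'(c)/c=\alpha V_-,
\]
with $V_-$ evaluated along the curve. The right side is continuous, so the identity also holds where the pieces meet. It is positive, and it tends to $\alpha V(0)$ as $c\to0$ because $l,s\to0$.

It remains to show that $V_-$ is strictly decreasing on each piece. Since $cV_-=(A'(s)-A'(l))/\beta$,
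\[
V_-+c\,\frac{dV_-}{dc}=\frac{V(s)(r'-1)-V(l)(r'-\alpha)}\beta=V(s)-\frac{x\,(\alpha-r')}\beta .
\]
It suffices to show that the last expression is less than $V_-$.

\emph{Case 1: $r=r_0(c)$.} Here $V_+=V_-$, so both parts of~\eqref{eq:signs} apply. Using $x+\beta y\le\alpha\max\{x,y\}$, the expression equals
\[
V(s)-\frac{\alpha xy}{x+\beta y}\ \le\ V(s)-\min\{x,y\}=\max\{V(l),V(r)\}<V_- .
\]

\emph{Case 2: $r=w/2<r_0(c)$.} Here $V_+>V_-$, so~\eqref{eq:signs} gives $x>0$ and $V(l)<V_-$. The expression equals
\[
V(s)-\alpha x/\beta<V(s)-x=V(l)<V_- .
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:sigma}}\label{app:sigma}

Let $\mu(u)=\sigma^2A'(u)$ be the mean of $P_u$. It is odd in $u$, so~\eqref{eq:psiinf} gives
\[
\sigma^2\Psi_\infty(c)=\frac{wc}2+\int_{|w/2-c|}^{w/2}\mu(u)\,du .
\]
By Lemma~\ref{lem:V}, $0\le\mu(u)\le\sigma^2V(0)u$ for $u\ge0$. The integral therefore lies between $0$ and $\sigma^2V(0)\,c(w-c)/2$. The two bounds on $V(0)$, together with $c(w-c)\le w^2/4$, give the stated inequalities.

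For monotonicity, fix $u\in[0,w/2]$ and let $Y=X-u$ with $X\sim P_u$. The derivative of $\mu(u)$ with respect to $\sigma^{-2}$ is $-\frac12\operatorname{Cov}(Y,Y^2)$. By symmetry of the Gaussian kernel,
\[
\E\big[\,Y\bigm||Y|\,\big]=-|Y|\,\mathbf 1\{|Y|>w/2-u\}.
\]
This is nonincreasing in $|Y|$, so $\operatorname{Cov}(Y,Y^2)\le0$. Hence $\mu(u)$ is nonincreasing in $\sigma$, and so is the integral. \qed

\section{Proof of Corollary~\ref{cor:compare}}\label{app:compare}

We sum the bounds of Lemma~\ref{lem:sigma} over the coordinates. For a lower bound take $\bc=\Delta\bw/R\in\mathcal C$. For the upper bounds use $\langle\bw,\bc\rangle\le R\|\bc\|_2$ and the fact that $Rt-t^2/2$ increases on $[0,R]$. This gives
\[
\frac{R\Delta}2\le\sigma^2\mathcal E_\infty(\sigma)\le\min\Big\{\Big(R-\frac\Delta2\Big)\Delta,\ \frac{R\Delta}2+\frac W{\sigma^2}\Big\}.
\]
Setting $\sigma=\sigma_*$ yields~\eqref{eq:bracket}. In particular, $\epsilon\sigma_*^2\to R\Delta/2$ as $\epsilon\to0$.

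Since $\Delta C\ge1$, we have $\sigma_{CH}^2\ge(R+\Delta/2)\Delta/\epsilon>R\Delta/\epsilon$. By~\eqref{eq:psiinf} and Lemma~\ref{lem:sigma},
\[
\ln\frac{C_i(a_i,\sigma)}{C_i(a_i+c_i,\sigma)}\ge\frac{c_i(w_i-c_i)}{2\sigma^2}-\frac{w_i^4}{96\sigma^4}.
\]
Summing at $\bc=\Delta\bw/R$ gives $\ln\Delta C(\sigma)\ge(R\Delta-\Delta^2)/(2\sigma^2)-W/\sigma^4$. So~\eqref{eq:CH} forces
\[
\epsilon\sigma_{CH}^2\ge\tfrac32R\Delta-W/\sigma_{CH}^2 .
\]
As $\epsilon\to0$ we have $\sigma_{CH}\to\infty$, and the factor three follows.

For finite $\alpha$, Lemma~\ref{lem:concave} gives $\Psi_{\alpha,i}(c)<\alpha V_i(0)c^2/2$ for $c>0$, and the ratio of the two sides tends to $1$ as $c\to0$. Together with Lemma~\ref{lem:V} and Theorem~\ref{thm:box}, this proves~\eqref{eq:zcdp} and the claim about cubes. \qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Let $q_h,q_k$ be the densities of $P_h^+,P_k^+$. By~\eqref{eq:N}, both pairs have the same strictly decreasing likelihood ratio $L$. Thus
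\begin{equation}\label{eq:moments}
\int(q_h-q_k)=0,\qquad\int L\,(q_h-q_k)=0 .
\end{equation}
The set $\{q_h>q_k\}$ has the form $\{h>\kappa k\}$, so it is a bounded interval. If it has length zero, then $q_h=q_k$ almost everywhere and the divergences are equal.

Otherwise let $\tau_1<\tau_2$ be its endpoints, and let $\chi$ be the affine function that agrees with $f$ at $L(\tau_1)$ and $L(\tau_2)$. By convexity, $f(L)-\chi(L)$ is nonpositive on $[\tau_1,\tau_2]$ and nonnegative elsewhere. Hence
\[
(f(L)-\chi(L))(q_h-q_k)\le0
\]
everywhere. Integrating and using~\eqref{eq:moments} proves the inequality.

Suppose that $k>0$ on $\R$. Then $q_h-q_k<0$ on two rays, on which $L$ covers all small and all large positive values. No affine function agrees with $(x-e^\epsilon)_+$ on both ranges. The integrand is therefore negative on a set of positive measure. \qed

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

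We repeatedly use the fact that reweighting a law by a nondecreasing function makes it stochastically larger.

\emph{Step 1: widening the shift.} Choose $u$ with $[v,v']\subset[u-\Delta/2,u+\Delta/2]\subset I$, so that $|u|\le(R-\Delta)/2$. For $\gamma\ge0$, the supremum of $P_{h,v}(B)-\gamma P_{h,v'}(B)$ is attained on a left half-line $B$. For such $B$ we have $P_h^-(B)\ge P_{h,v}(B)$ and $P_h^+(B)\le P_{h,v'}(B)$.

So passing to the pair $(P_h^-,P_h^+)$ does not decrease $\E(L-\gamma)_+$, where $L$ is the likelihood ratio under the second law. Both ratios have mean one and take values in a compact subinterval of $(0,\infty)$. On that interval, $f$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(x-\gamma)_+$. Hence
\[
\Df(P_{h,v}\|P_{h,v'})\le\Df(P_h^-\|P_h^+).
\]

\emph{Step 2: a path of comparison pairs.} The translate of $(T_\theta^-,T_\theta^+)$ by $z$ has the same divergences as the pair itself. It equals $(P_k^-,P_k^+)$ for
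\[
k(t)=e^{\lambda t}\,\ell_\theta(t-z)^{m-1}\,\mathbf 1_{I+z}(t),\qquad\lambda=\frac{u_\theta+z-u}{\sigma^2}.
\]
Move $(\theta,z)$ along the polygonal path
\[
(-2,\ t_2-R/2)\ \to\ (-2,\ 0)\ \to\ (2,\ 0)\ \to\ (2,\ t_1+R/2).
\]
Along the whole path, $I+z\supset[t_1,t_2]$. If $\theta\ge1$, then $\lambda$ and the slope $\ell_\theta'$ are both nonnegative. If $\theta\le-1$, both are nonpositive. Otherwise $\ell_\theta'=0$. Thus $\lambda\ell_\theta'\ge0$ throughout.

Suppose that $m\ge2$, and put $\nu=\lambda/(m-1)$. On $I+z$,
\[
\big(k^{1/(m-1)}\big)''(t)=e^{\nu t}\big(\nu^2\ell_\theta(t-z)+2\nu\ell_\theta'\big)\ge0 .
\]
The set $\{h>\kappa k\}$ is the part of $[t_1,t_2]$ where the concave function $\ell-(\kappa k)^{1/(m-1)}$ is positive, so it is an interval. For $m=1$ it is the interval $\{t\in[t_1,t_2]:\kappa e^{\lambda t}<1\}$.

\emph{Step 3: matching $N$.} At the end of the path, $k$ is proportional to $e^{\lambda t}(t-t_1)^{m-1}$ on $[t_1,t_1+R]$, with $\lambda\ge0$. Since $\ell(t_1)\ge0$, the ratio $\ell(t)/(t-t_1)$ is nonincreasing for $t>t_1$. Hence $h/k$ is nonincreasing on $(t_1,t_1+R]$. So $P_h^+$ is stochastically smaller than $P_k^+$, and $N(h)\ge N(k)$.

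At the start of the path, $k$ is proportional to $e^{\lambda t}(t_2-t)^{m-1}$ on $[t_2-R,t_2]$, with $\lambda\le0$. The mirrored argument gives $N(h)\le N(k)$.

Since $N(k)$ is continuous along the path, $N(k)=N(h)$ at some point of it. Lemma~\ref{lem:cut} applies at that point, and Step 1 completes the proof. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

The function $\theta\mapsto\Df(T_\theta^-\|T_\theta^+)$ is continuous and nonnegative. Let $K$ be its maximum.

\emph{Upper bound.} Suppose that $\Df(P_\bs\|P_{\bs'})>K$, and take $J$ and $\ell$ from Lemma~\ref{lem:needle}. Let $\mathbf e$ be a unit vector along $J$, oriented so that $v=\langle\bs,\mathbf e\rangle$ is at most $v'=\langle\bs',\mathbf e\rangle$. Then $v'-v\le\Delta$.

The image of $D$ under $\bx\mapsto t=\langle\bx,\mathbf e\rangle$ is an interval of length at most $R$. After translating $D$, it lies in $I$. So $I$ contains $v$, $v'$ and the image $[t_1,t_2]$ of $J$. Along $J$, the quantity $\|\bx-\bs\|_2^2-(t-v)^2$ is constant, and likewise for $\bs'$ and $v'$. The two laws on $J$ are therefore $P_{h,v}$ and $P_{h,v'}$ with $h=\ell^{m-1}\mathbf 1_{[t_1,t_2]}$. Their divergence exceeds $K$, which contradicts Lemma~\ref{lem:model}.

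\emph{Lower bound.} For $m=1$, take $D=I$. For $m\ge2$, fix $\theta$ and $\eta>0$, let $\rho=R/\sqrt{R^2+16\eta^2}$, and put
\[
D=\rho\,\{(t,\mathbf y)\in I\times\R^{m-1}:\ \|\mathbf y\|_2\le\eta\,\ell_\theta(t)\},\qquad \bs^\pm=\rho\,(u_\theta\pm\Delta/2,\ \mathbf 0).
\]
Since $0\le\ell_\theta\le2$ on $I$, this is a convex body of diameter at most $R$. It contains $\bs^\pm$, and $\|\bs^+-\bs^-\|_2\le\Delta$.

The likelihood ratio depends only on the first coordinate $x_1$. So $\Df(P_{\bs^-}\|P_{\bs^+})$ equals the divergence between the two laws of $t=x_1/\rho$. Integrating over $\mathbf y$ shows that their densities are proportional to
\[
(1+O(\eta^2))\,\ell_\theta(t)^{m-1}\exp\Big(-\frac{\rho^2(t-u_\theta\mp\Delta/2)^2}{2\sigma^2}\Big),
\]
uniformly on $I$. As $\eta\to0$, these densities and their ratio converge uniformly to those of the model pair. The divergence therefore tends to $\Df(T_\theta^-\|T_\theta^+)$. This proves~\eqref{eq:convex}, and (i) is the case $f(x)=(x-e^\epsilon)_+$.

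\emph{Pure privacy.} By (i), $\delta=0$ is admissible exactly when $\epsilon\ge\Ren_\infty(T_\theta^-\|T_\theta^+)$ for all $\theta$. By~\eqref{eq:N},
\[
\Ren_\infty(T_\theta^-\|T_\theta^+)=-\ln\int e^{-\Delta(t+R/2)/\sigma^2}\,dT_\theta^+(t).
\]
The ratio $dT_2^+/dT_\theta^+$ is proportional to $(\ell_2/\ell_\theta)^{m-1}e^{(u_2-u_\theta)t/\sigma^2}$, which is nondecreasing on the interior of $I$. The maximum is therefore at $\theta=2$. Substituting $y=t+R/2$ shows that it equals
\[
-\ln\E\,e^{-\Delta Y/\sigma^2}=\epsilon_m,
\]
where $Y$ has density proportional to $y^{m-1}e^{-(R-y)^2/(2\sigma^2)}$ on $[0,R]$. Since $Y<R$ almost surely, $\epsilon_m<R\Delta/\sigma^2$. As $\sigma\to\infty$, we have $\sigma^2\epsilon_m=\Delta\,\E Y+O(\sigma^{-2})$ and $\E Y\to mR/(m+1)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Put $\Lambda=\Delta/\sigma^2$. By Lemma~\ref{lem:needle}, it suffices to prove the bound on a segment carrying a weight $\ell^{m-1}$. Parametrize the segment by length in the given norm. We may then assume that $P$ has density proportional to $h(t)e^{-t^2/(2\sigma^2)}$ on $[t_1,t_2]\subset I$, where $h$ is log-concave and positive on $(t_1,t_2)$. The other law is $P^g\propto e^gP$ for a $\Lambda$-Lipschitz function $g$. We must show that
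\begin{equation}\label{eq:goal}
P^g(B)\le e^\epsilon P(B)+\delta_R(\epsilon)\qquad\text{for every Borel set }B .
\end{equation}

\emph{Step 1: $g$ is affine with slope $\pm\Lambda$.} After a reflection the slope is $-\Lambda$. Then $(P^g,P)=(P_h^-,P_h^+)$ with midpoint $-\Delta/2$. Let $k=e^{\lambda t}\mathbf 1_I$. As $\lambda$ ranges over $\R$, the number $N(k)$ takes every value in $(e^{-\Lambda R/2},e^{\Lambda R/2})$, so we can arrange that $N(k)=N(h)$. The sets $\{h>\kappa k\}$ are intervals because $h$ is log-concave. The pair $(P_k^-,P_k^+)$ has the form $(P_u,P_{u+\Delta})$, so Lemma~\ref{lem:cut} gives~\eqref{eq:goal}.

\emph{Step 2: general $g$.} We split the interval into pieces to which Step 1 applies. This is a one-dimensional form of the decomposition into transport rays used by Klartag~\cite{Klartag}.

Fix $B$. We may assume that $0<P(B)<1$. By the Arzel\`a--Ascoli theorem, we may also assume that $g$ maximizes $P^g(B)$ among $\Lambda$-Lipschitz functions. Put
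\[
\pi=P^g(B)\in(0,1),\qquad\Gamma(t)=\int_{t_1}^t(\mathbf 1_B-\pi)\,dP^g ,
\]
so that $\Gamma(t_1)=\Gamma(t_2)=0$. Let $g_1$ be a primitive of $-\Lambda\operatorname{sign}\Gamma$. For $0\le\eta\le1$, the function $g+\eta(g_1-g)$ is $\Lambda$-Lipschitz. Differentiating the probability of $B$ at $\eta=0$ and integrating by parts gives
\[
0\ \ge\ \int(g_1-g)(\mathbf 1_B-\pi)\,dP^g=\int_{t_1}^{t_2}\big(\Lambda|\Gamma|+g'\,\Gamma\big)\,dt .
\]
The last integrand is nonnegative. Hence $g'=-\Lambda\operatorname{sign}\Gamma$ almost everywhere on $\{\Gamma\ne0\}$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, while $\Gamma'\ne0$ almost everywhere. So the countably many components $J$ of $\{\Gamma\neq0\}$ cover $[t_1,t_2]$ up to a null set. On each $J$, the function $g$ is affine with slope $\pm\Lambda$. Also $P^g(B\mid J)=\pi$, because $\Gamma$ vanishes at both ends of $J$. Step 1, applied to the conditional laws on $J$, gives
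\[
\pi\le e^\epsilon P(B\mid J)+\delta_R(\epsilon).
\]
Averaging with the weights $P(J)$ proves~\eqref{eq:goal}.

\emph{Step 3: the remaining claims.} Every pair $(P_u,P_{u+\Delta})$ satisfies the hypotheses with $D=I$, so $\delta_R$ cannot be lowered. By~\eqref{eq:N}, its likelihood ratio is at most $e^{\Lambda R}$. Hence $\delta_R(\epsilon)=0$ for $\epsilon\ge\Lambda R$.

To prove~\eqref{eq:strict}, fix $u$, and take $h=\mathbf 1_I$ and $k=e^{\lambda t}$ on all of $\R$, with midpoint $u+\Delta/2$. The laws $P_k^\pm$ are ordinary Gaussians whose means differ by $\Delta$, and $N(k)$ takes every positive value as $\lambda$ varies. By Lemma~\ref{lem:cut}, $\He(P_u\|P_{u+\Delta})$ is strictly less than the right side of~\eqref{eq:strict}, which is a positive constant.

Since $\He(P_u\|P_{u+\Delta})$ is continuous in $u$, it remains to show that it tends to $0$ as $|u|\to\infty$. The function $V$ is integrable, because $A'$ is bounded, and it is monotone on each half-line. So $V(u)\to0$, and
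\[
\Ren_2(P_u\|P_{u+\Delta})=A(u+\Delta)-2A(u)+A(u-\Delta)\to0 .
\]
Finally, $\He$ is at most the total variation distance, which is at most $\frac12\sqrt{e^{\Ren_2}-1}$ by the Cauchy--Schwarz inequality. \qed

\end{document}
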